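# How many replicas does it take to see that energies are integers?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derrida and Mottishaw found that in the random energy model (REM) with integer energies, Parisi's block size $\mu$ is replaced by the complex values $\mu+2\pi i m/\beta$. We ask how much of this is forced by integer energies alone. We allow arbitrary correlations and define overlaps by coincidences of configurations. At every inverse temperature $\beta$, the two-group overlaps of an explicit number of replicas, unless they vanish, cannot be reproduced by block sizes in $[0,1]$ with nonnegative weights.

For $\beta\to0$ at fixed $\mu$ there is a sharp threshold at $4\pi/\beta$ replicas. Above it, every system with integer energies departs from Parisi's prediction by a constant on some observable bounded by 1. Below it, the discrete REM agrees with that prediction on all such observables up to an exponentially small error. In the same limit we construct systems whose overlaps are exactly Parisi's up to order $1/\beta$ replicas. The best constant is $4\pi$ for nearly integer energies, and lies strictly between $2\pi$ and $4\pi$ for integer energies.

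**Keywords.** Spin glasses, replica symmetry breaking, random energy model, Poisson–Dirichlet distribution.

## 1. Introduction

Replica symmetry breaking predicts a universal law for the weights of the states of a mean field spin glass [3]. For energies $E_i$, write

$$w_i=\frac{e^{-\beta E_i}}{Z},\qquad Y_{k_1,\dots,k_p}=\sum_{i_1,\dots,i_p\ \text{distinct}}w_{i_1}^{k_1}\cdots w_{i_p}^{k_p}.$$

The predicted sample averages depend on one block size $0<\mu<1$. For example,

$$\langle Y_{k,k'}\rangle_\mu=\frac{\mu\,\Gamma(k-\mu)\Gamma(k'-\mu)}{\Gamma(k+k')\,\Gamma(1-\mu)^2}.\tag{1}$$

The REM with continuous energies obeys this law [4, 5].

Derrida and Mottishaw [1, 2] showed that the REM with integer energies does not. Already $\langle Y_2\rangle$ and $\langle Y_3\rangle$ are modified, and the exact formulas involve the block sizes

$$\mu_m=\mu+im\omega,\qquad \omega=\frac{2\pi}{\beta},\quad m\in\mathbb Z.\tag{2}$$

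Their calculation uses the independence of the energies, and they ask in [1] whether similar effects occur in more complex models with discrete energies.

Here we drop independence altogether and ask how well any system with integer energies can imitate Parisi's statistics. At every temperature the imitation must fail, even if real block sizes are allowed to fluctuate. But when the level spacing is small compared with the temperature, the failure can be postponed to many replicas. The relevant number is

$$|\mathrm{Im}\,\mu_1|+|\mathrm{Im}\,\mu_{-1}|=\frac{4\pi}{\beta}.$$

Our weights are those of single configurations, as in the REM calculations of [1]. We do not treat valleys with arbitrary internal entropies.

Section 2 fixes notation and reviews earlier work. Section 3 excludes block sizes in $[0,1]$ with nonnegative weights, at every $\beta$. The next three sections concern $\beta\to0$ at fixed $\mu$. Section 4 establishes the threshold $4\pi/\beta$, and section 5 constructs the exact imitations. Section 6 shows that, in a range above the threshold, the discrete REM is as close to Parisi's statistics as integer energies permit, to leading exponential order. The analytic estimates are in two appendices.

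## 2. Notation and short review of known results

### 2.1 Systems and observables

A *system* is any random finite or countable family of energies with $0<Z<\infty$ almost surely. We write $\langle\cdot\rangle$ for the average over samples. The system is *$\varepsilon$-integer* if every difference $E_i-E_j$ is within distance $\varepsilon$ of an integer, and *integer* if this holds with $\varepsilon=0$.

Draw $K$ replicas independently from the weights $w$, and group together those in the same configuration. This gives a random partition of $\{1,\dots,K\}$. A *$K$-replica observable* $F(w)$ is the thermal average of a real function $f$ of this partition. Since $\sum w_i=1$, these observables are exactly the linear combinations of the $Y_{k_1,\dots,k_p}$ with $\sum k_a\le K$.

We measure the distance to Parisi's statistics in two ways:

- $D_K$ is the supremum of $|\langle F\rangle-\langle F\rangle_\mu|$ over $K$-replica observables with $|F(w)|\le1$ for all $w$.
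- $d_K$ is the same supremum over $0\le f\le1$. It is the total variation distance between the two laws of the partition.

Each vanishes if and only if all overlaps of at most $K$ replicas have Parisi's values.

For a pair of configurations put $\sigma=w_i+w_j$ and

$$s=\beta(E_j-E_i),\qquad V=\frac{w_i}{\sigma}=\frac{e^s}{1+e^s},\qquad x=2V-1=\tanh\frac s2 .$$

The variables $s,V,x$ are always related in this way. Positive constants $c,C$ may depend on fixed parameters such as $\mu$, but not on $\beta$, $K$ or the system.

### 2.2 Parisi's statistics

The average $\langle\cdot\rangle_\mu$ is that of a Poisson process of energies with density $Ae^{\mu\beta E}$. Its weights follow the Poisson–Dirichlet law [5, 6]. By Dirichlet's integral, (1) says that for every polynomial $\phi$,

$$\Big\langle\sum_{i\ne j}w_iw_j\,\phi(w_i,w_j)\Big\rangle_\mu=c_\mu\int_0^1\!\!\int_0^1\phi\big(\sigma V,\sigma(1-V)\big)\frac{\sigma^{1-2\mu}(1-\sigma)^{2\mu-1}}{[V(1-V)]^{\mu}}\,d\sigma\,dV,\tag{3}$$

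where $c_\mu=\mu/[\Gamma(1-\mu)^2\Gamma(2\mu)]$.

### 2.3 Fluctuating block sizes

When the density is a sum of real exponentials, section 4.1 of [1] replaces (1) by a mixture over two block sizes. For a fixed number $K$ of replicas it has the form

$$\langle Y_{k,K-k}\rangle=\int_{[0,1]^2}\Gamma(k-\mu)\,\Gamma(K-k-\mu')\,W(d\mu,d\mu'),\qquad 2\le k\le K-2,\tag{4}$$

with $W$ a finite nonnegative measure. We have absorbed into $W$ all factors independent of $k$.

The *discrete REM* is the Poisson process with density $Ae^{\mu\beta E}\sum_n\delta(E-n)$. It leads to the block sizes (2). Our statements about it hold for every amplitude $A$.

### 2.4 Other related work

Krzakala and Martin [7] and Sasaki and Martin [8] argued that the internal entropies of valleys can erase the effects of discrete energies. Our setting is the opposite one of frozen phases, such as the one predicted for the binary perceptron [9]. Isolation of typical perceptron solutions was recently proved in [10].

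The one-variable tools we use are classical. Section 3 adapts the Chebyshev–Markov–Stieltjes separation argument [11]. Lemma 1 is an error bound for the trapezoidal rule, as in [12]. Deriving positive quadrature weights from a sampling inequality by duality is a method used in [13]. Our construction carries this method to infinitely many energy levels by a Poisson interpolation.

## 3. Real block sizes are excluded at every temperature

**Theorem 1.** *Let $\beta>0$, and assume either*

$$K\ge\frac{2\pi}{\arcsin\tanh(\beta/2)}+5,\qquad\text{or}\qquad K\ge8\ \text{ and }\ \cosh\beta>4 .$$

*Suppose that the overlaps of an integer system, or limits of such overlaps at this $\beta$, have the form (4). Then $W=0$.*

In particular (1) cannot hold for all $k+k'=K$, for any $0<\mu<1$. The first bound is $4\pi/\beta+5+O(\beta)$ for small $\beta$. Averages weighted by $Z^n$ are covered too, since reweighting samples leaves a system integer.

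*Proof.* For a polynomial $r$ of degree at most $K-4$, set

$$L(r)=\Big\langle\sum_{i\ne j}w_i^2w_j^2\,\sigma^{K-4}\,r(x)\Big\rangle .$$

This is a linear combination of the overlaps in (4). In an integer system, each pair has $x=0$ or $|x|\ge x_1:=\tanh(\beta/2)$. Therefore

$$L\big((x^2-x_1^2)\,Q(x)^2\big)\ge0\tag{5}$$

for every odd real polynomial $Q$ with $2\deg Q+2\le K-4$. This inequality passes to limits.

On the other hand, (4) and Euler's beta integral give

$$L(r)=\int W(d\mu,d\mu')\,\frac{\Gamma(K-\mu-\mu')}{2^{3-\mu-\mu'}}\int_{-1}^1r(x)(1+x)^{1-\mu}(1-x)^{1-\mu'}dx .$$

For even $r$ we may replace the inner weight by its even part. Taking $\mu\ge\mu'$ by symmetry, this is

$$v(x)=\tfrac12(1-x^2)^{1-\mu}\big[(1+x)^{\mu-\mu'}+(1-x)^{\mu-\mu'}\big].$$

It is positive and nonincreasing on $[0,1)$, because $0\le\mu-\mu'\le1$.

Let $n\ge3$ be odd. Let $\xi$ be the smallest positive zero of the Legendre polynomial $P_n$, and take $Q=P_n/(x^2-\xi^2)$. Orthogonality gives $\int(x^2-\xi^2)Q^2dx=\int P_nQ\,dx=0$. If $\xi<x_1$, it follows that

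$$\int(x^2-x_1^2)Q^2v=\int(x^2-\xi^2)\big(v(x)-v(\xi)\big)Q^2-(x_1^2-\xi^2)\int Q^2v<0 .$$

So (5) forces $W=0$ whenever $\xi<x_1$ and $K\ge2n+2$.

For $n=3$ we have $\xi^2=3/5$, and $\xi<x_1$ means $\cosh\beta>4$.

For general $n$, the function $U(\alpha)=\sqrt{\sin\alpha}\,P_n(\cos\alpha)$ vanishes at $\pi/2$ and solves

$$U''+\Big[(n+\tfrac12)^2+\frac1{4\sin^2\alpha}\Big]U=0 .$$

Sturm's comparison theorem gives $\xi<\sin\frac{\pi}{n+1/2}$. Let $a=\arcsin x_1$, and take the smallest odd $n$ with $n+\frac12\ge\pi/a$. Then $n\ge3$, $\xi<x_1$ and $2n+2<2\pi/a+5$. ∎

*Remark.* For $K=8$, inequality (5) reads

$$\langle Y_{6,2}\rangle-2(1+\cosh\beta)\langle Y_{5,3}\rangle+(1+2\cosh\beta)\langle Y_{4,4}\rangle\ge0 .$$

Every integer system satisfies it. Every nonzero ansatz (4) violates it when $\cosh\beta>4$.

## 4. The threshold at $4\pi/\beta$ replicas

**Theorem 2.** *Fix $0<\mu<1$, $0\le\varepsilon<1/4$ and $0<\delta<1$. There is $c>0$ such that for all small enough $\beta$:*

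*(a) If $K\ge(1+\delta)\,4\pi/\beta$, every $\varepsilon$-integer system has $D_K\ge c$.*

*(b) If $K\le(1-\delta)\,4\pi/\beta$, the discrete REM has $D_K\le e^{-c/\beta}$.*

### 4.1 Above the threshold

Since $D_K$ is nondecreasing in $K$, we may take $K=\lceil2(1+\delta)\omega\rceil$. Put $n=\lfloor(2+\delta)\omega\rfloor$.

Write $x=\cos\alpha$, so that $|ds/d\alpha|=2\cosh(s/2)$. Fix a nonzero smooth function $0\le\chi(s)\le1$ supported where $2\cosh(s/2)\le2+\delta/2$. Then $\chi(s)\cos\omega s$ is a smooth, even, periodic function of $\alpha$.

For $|m|>n$, its $m$-th Fourier coefficient involves the phases $m(\alpha\pm\omega s/m)$. On the support of $\chi$, the first derivative of $\alpha\pm\omega s/m$ is bounded away from zero, and its next derivatives are bounded. Two integrations by parts bound the coefficient by $C/m^2$.

Truncating the cosine series therefore gives a polynomial in $V$ of degree at most $n$ that approximates $\chi\cos\omega s$ uniformly within $o(1)$. The same holds for $\chi$. After adding a constant that tends to zero, we obtain a polynomial $r$ of degree at most $n$ with

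$$0\le r(V)-\chi(s)\,(\cos\omega s-\cos2\pi\varepsilon)\le o(1).\tag{6}$$

Define

$$F=\sum_{i\ne j}T(\sigma)\,V(1-V)\,r(V),\qquad T(\sigma)=\sum_{l=n+2}^K\binom Kl\sigma^l(1-\sigma)^{K-l}.$$

Each summand of $F$ is a polynomial in $(w_i,w_j)$ of degree at most $K$, divisible by $w_iw_j$. So $F$ is a $K$-replica observable.

The second factorial moment of the binomial law gives $T(\sigma)\le\frac{K(K-1)}{(n+2)(n+1)}\sigma^2\le4\sigma^2$. Since $|r|\le3$ and $\sigma^2V(1-V)=w_iw_j$, we get $|F|\le12$.

In an $\varepsilon$-integer system, $\omega s=2\pi(E_j-E_i)$, so $F\ge0$ by (6). In Parisi's statistics, (3) gives

$$\langle F\rangle_\mu=c_\mu\int_0^1T(\sigma)\sigma^{-1-2\mu}(1-\sigma)^{2\mu-1}d\sigma\ \int_0^1\frac{r(V)\,dV}{[V(1-V)]^\mu}.$$

The first integral is bounded below, because $T(\sigma)\to1$ for $\sigma>\frac{2+\delta}{2+2\delta}$. By (6) and the Riemann–Lebesgue lemma, the second tends to $-\cos(2\pi\varepsilon)\int\chi\,[V(1-V)]^{-\mu}dV<0$. This proves (a).

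### 4.2 From discrete to continuous energies

Take $\beta\le1$ and use the variable $u=-\beta E$. Let $\theta$ be a nonnegative $\beta$-periodic measure with mass $\beta$ per period. For $0\le t\le1$, let $\langle\cdot\rangle_t$ refer to the Poisson process of intensity

$$\nu_t(du)=e^{-\mu u}\big[(1-t)\,\theta(du)+t\,du\big].$$

At $t=1$ this gives Parisi's statistics. At $t=0$, with $\theta=\beta\sum_n\delta_{a+n\beta}$, it gives the discrete REM. Its amplitude has been absorbed by a shift of $u$.

Let $F$ be a $K$-replica observable. Adding a level at $u=s+\log Z$ gives that level the weight $V$ and multiplies the other weights by $1-V$. The new value of $F$ is

$$p(V)=\sum_{k=0}^K\binom Kk V^k(1-V)^{K-k}c_k .\tag{7}$$

Here $c_k$ is the thermal average of $f$ given that exactly $k$ replicas occupy the new level. The polynomial $p$ depends on the sample, and $p(0)=F$.

For a Lipschitz function $\phi$ on $[0,1]$, define

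$$\mathcal A[\phi]=\sum_{m\ne0}\Big|\int_{\mathbb R}\big(\phi(V)-\phi(0)\big)\,e^{-\mu_ms}\,ds\Big| ,$$

where the $\mu_m$ are the complex block sizes (2). We claim that $\langle F\rangle_t$ and $\langle|F|\rangle_t$ are absolutely continuous in $t$, and that

$$\Big|\frac{d}{dt}\langle F\rangle_t\Big|\le\big\langle Z^{-\mu}\mathcal A[p]\big\rangle_t,\qquad\Big|\frac d{dt}\langle|F|\rangle_t\Big|\le\big\langle Z^{-\mu}\mathcal A[|p|]\big\rangle_t,\qquad\langle Z^{-\mu}\rangle_t\le C.\tag{8}$$

*Proof.* Let $u_*$ be the largest point. Since $\nu_t((u,\infty))\ge ce^{-\mu u}$, the variable $e^{-\mu u_*}$ has an exponential tail, uniformly in $t$ and $\theta$. This gives the last bound.

Let $\Phi$ be $F$ or $|F|$, and let $\Delta_u\Phi$ be its change when a level is added at $u$. First keep only the points $u>-L$, setting $\Phi=0$ if there are none. The intensity is then finite, and differentiating the Poisson series gives

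$$\langle\Phi\rangle_{t_2}-\langle\Phi\rangle_{t_1}=\int_{t_1}^{t_2}\Big\langle\int\Delta_u\Phi\ (\nu_1-\nu_0)(du)\Big\rangle_t\,dt .$$

By (7), $|\Delta_u\Phi|\le2K\max|f|\,\min(1,e^{u-u_*})$ for every $L$ and every $u>-L$. The integral of this minimum against $\nu_0+\nu_1$ is at most $Ce^{-\mu u_*}$. Dominated convergence therefore removes the cutoff.

The inner integral equals $Z^{-\mu}\int G(s)\,(ds-\theta'(ds))$. Here $\theta'$ is a translate of $\theta$, and $G=(\phi(V)-\phi(0))e^{-\mu s}$ with $\phi=p$ or $|p|$. The function $G$ is continuous and decays exponentially. By Poisson summation, $\beta\sum_nG(s+n\beta)$ differs from $\int G$ by at most $\mathcal A[\phi]$, for every $s$. Averaging over one period of $\theta'$ gives (8). ∎

### 4.3 Below the threshold

For a real polynomial $p$, put

$$\tilde p(s)=p(V)\,Ve^{-\mu s},\qquad\|p\|=\int|\tilde p|\,ds=\int_0^1\frac{|p(V)|\,dV}{V^\mu(1-V)^{1-\mu}},\qquad\|p\|_\theta=\int|\tilde p|\,d\theta .$$

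The following estimate is proved in Appendix A.

**Lemma 1.** *Fix $0<\delta<1$. If $\beta$ is small and $\deg p\le2(1-\delta)\omega$, then $\mathcal A[p]\le e^{-c\omega}\|p\|$.*

If $|F|\le1$, then $|p|\le1$ on $[0,1]$, so $\|p\|\le C$. Integrating (8) gives $|\langle F\rangle_1-\langle F\rangle_0|\le Ce^{-c\omega}$. This proves (b).

## 5. Systems whose overlaps are exactly Parisi's

Let $K^*(\beta,\mu,\varepsilon)$ be the largest $K$ for which some $\varepsilon$-integer system has $D_K=0$.

**Theorem 3.** *Fix $0<\mu<1$ and let $\beta\to0$.*

*(a) For fixed $0<\varepsilon<1/4$, one has $\beta K^*\to4\pi$.*

*(b) For $\varepsilon=0$, one has $2\pi<\liminf\beta K^*\le\limsup\beta K^*<4\pi$.*

The upper bound in (a) follows from Theorem 2(a). The upper bound in (b) is proved in Appendix B. For the lower bounds we start from a Poisson REM and change the probability of each sample by a factor exponentially close to 1.

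We need two more estimates, also proved in Appendix A.

**Lemma 2.** *If $\deg p\le2\omega$, then $\mathcal A[|p|]\le C_0\|p\|$, where $C_0$ depends only on $\mu$.*

**Lemma 3.** *Fix $\eta>0$. For small $\beta$, the inequality $\|p\|\le e^{\eta\omega}\|p\|_{\theta'}$ holds for all translates $\theta'$ of $\theta$ in each of these cases:*

*(i) $\theta(ds)=\varepsilon^{-1}\mathbf 1\{\mathrm{dist}(s/\beta,\mathbb Z)\le\varepsilon/2\}\,ds$ with $0<\varepsilon<1/4$ fixed, and $\deg p\le2\omega$.*

*(ii) $\theta=\beta\sum_n\delta_{n\beta}$ and $\deg p\le(1+\delta_0)\omega$, for a suitable $\delta_0=\delta_0(\eta)\in(0,\frac12)$.*

*Proof of the lower bounds.* For (a), use case (i) with $K\le2(1-\delta)\omega$. For (b), use case (ii) with $K\le(1+\delta_0)\omega$. The system at $t=0$ is $\varepsilon$-integer in the first case and integer in the second.

Let $c$ be the constant of Lemma 1, taken with $\delta=1/4$ in case (ii). Choose $\eta$ with $(C_0+1)\eta<c/2$, and put $B=e^{\eta\omega}$.

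The Mecke formula [14, Theorem 4.1] states that the mean of a sum over the points of a Poisson process is obtained by adding one point and integrating it against the intensity. Apply it to $|F|=\sum_iw_i|F|$ and use Lemma 3:

$$\langle|F|\rangle_t=\Big\langle Z^{-\mu}\big[(1-t)\|p\|_{\theta'}+t\|p\|\big]\Big\rangle_t\ \ge\ \max(t,B^{-1})\,\big\langle Z^{-\mu}\|p\|\big\rangle_t .\tag{9}$$

With (8) and Lemma 2, this gives

$$\Big|\frac d{dt}\langle|F|\rangle_t\Big|\le C_0\min(t^{-1},B)\,\langle|F|\rangle_t .$$

By Gronwall's inequality, $\langle|F|\rangle_t\le(eB)^{C_0}\langle|F|\rangle_0$ for all $t$. Now (8), (9) and Lemma 1 give, for small $\beta$,

$$\big|\langle F\rangle_1-\langle F\rangle_0\big|\le e^{-c\omega}B\,(eB)^{C_0}\langle|F|\rangle_0\le e^{-c\omega/2}\,\langle|F|\rangle_0 .$$

So $F\mapsto\langle F\rangle_1-\langle F\rangle_0$ is a well-defined linear functional of norm at most $e^{-c\omega/2}$ on a subspace of $L^1$ of the system at $t=0$. By the Hahn–Banach theorem there is a function $h$ of the sample, with $|h|\le e^{-c\omega/2}$, such that

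$$\langle(1+h)F\rangle_0=\langle F\rangle_\mu$$

for every $K$-replica observable. Taking $F=1$ shows that $1+h$ is a probability density. The reweighted system has the same allowed energies and has $D_K=0$. ∎

*Remark.* Any finite list of Parisi's overlap formulas, at any given $\mu$, is therefore satisfied exactly by some integer system once $\beta$ is small enough. The number of replicas in Theorem 1 must grow like $1/\beta$.

## 6. The size of the deviations above the threshold

The observable of section 4.1 is bounded on every sample, but the underlying function $f$ of the partition can be very large. In total variation the deviations remain small well beyond the threshold.

**Theorem 4.** *Fix $0<\mu<1$. There are $c,C>0$ such that for small $\beta$ and $K\ge C\omega$,*

$$d_K\ge cK^{-5}\exp\Big(-\frac{2\omega^2}{K-5\omega}\Big)\quad\text{for every integer system,}$$

$$d_K\le CK\exp\Big(-\frac{2\omega^2}{K+2\omega}\Big)\quad\text{for the discrete REM.}$$

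*In particular, if $\beta K\to\infty$ and $\beta^2K\log(1/\beta)\to0$ as $\beta\to0$, the infimum over integer systems satisfies*

$$\inf d_K=\exp\Big(-\frac{8\pi^2+o(1)}{\beta^2K}\Big),$$

*and the discrete REM attains this exponent.*

### 6.1 The discrete REM

For $a>0$, the product formula for $\Gamma$ and the inequality $\log(1+v)\ge v/(1+v)$ give

$$\frac{|\Gamma(a+i\xi)|}{\Gamma(a)}=\prod_{j\ge0}\Big(1+\frac{\xi^2}{(a+j)^2}\Big)^{-1/2}\le\exp\Big(-\frac{\xi^2}{2(a+|\xi|)}\Big).\tag{10}$$

Take $0\le f\le1$, so that $|c_k-c_0|\le1$ in (7). For $1\le k\le K$,

$$\int V^k(1-V)^{K-k}e^{-\mu_ms}ds=\frac{\Gamma(k-\mu_m)\Gamma(K-k+\mu_m)}{\Gamma(K)} .$$

By (10), its modulus is at most its value at $m=0$ times

$$\exp\Big(-\frac{2m^2\omega^2}{K+2|m|\omega}\Big)\le e^{-|m|I},\qquad I=\frac{2\omega^2}{K+2\omega}.$$

The values at $m=0$, multiplied by $\binom Kk$, sum to $\int(1-(1-V)^K)e^{-\mu s}ds\le CK$. If $I\ge1$, we obtain $\mathcal A[p]\le CKe^{-I}$, and (8) gives the upper bound. If $I<1$, the bound is trivial.

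### 6.2 An arbitrary integer system

Put $\ell=\lceil\omega\rceil$, $n=K-4\ell-2\ge K-5\omega$, $\kappa=2\omega/n$ and $\psi(x)=(1-x^2)^\ell$. Since $|\log(1+iv)-iv|\le v^2/2$ for real $v$, and $s=2\,\mathrm{artanh}\,x$,

$$|(1+i\kappa x)^n-e^{2i\omega x}|\le e^{\kappa\omega x^2}-1,\qquad|e^{2i\omega x}-e^{i\omega s}|\le C\omega|x|^3 .$$

As $\psi\le e^{-\omega x^2}$, it follows that

$$\psi\,\big|(1+i\kappa x)^n-e^{i\omega s}\big|\le\kappa+C\omega^{-1/2}\le\tfrac18$$

when $\omega$ and $K/\omega$ are large enough. The polynomial $r=\psi^2\,[\mathrm{Re}(1+i\kappa x)^n-1]+\psi/8$ has degree at most $K-2$ and satisfies

$$0\le r-\psi^2(\cos\omega s-1)\le\psi/4 .$$

Hence $F=\sum_{i\ne j}w_iw_j\,\sigma^{K-2}r(x)$ is nonnegative in every integer system.

Against the weight $(1-x^2)^{-\mu}$, the integrals of $\psi^2$ and $\psi$ are asymptotic to $\sqrt{\pi/(2\ell)}$ and $\sqrt{\pi/\ell}$. Inserting $\cos\omega s$ multiplies the first by $|\Gamma(a+i\omega)/\Gamma(a)|^2$ with $a=2\ell+1-\mu$. This factor tends to zero by (10). Since $1/4<1/\sqrt2$, formula (3) gives

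$$\langle F\rangle_\mu\le-cK^{-2\mu}\omega^{-1/2}\le-cK^{-3}.$$

It remains to bound the function $f$ behind $F$. For $q=\sum_ka_kV^k(1-V)^{d-k}$, set $N_d(q)=\max_k|a_k|/\binom dk$. Vandermonde's identity gives $N_{d+d'}(qq')\le N_d(q)N_{d'}(q')$. We also have

$$N_d(1)=1,\qquad N_{2\ell}(\psi)=4^\ell\Big/\binom{2\ell}{\ell}\le2\ell+1,\qquad N_1(1+i\kappa x)=\sqrt{1+\kappa^2}.$$

Therefore $N:=N_K\big(V(1-V)r\big)\le CK^2e^{2\omega^2/n}$.

Let $a_k$ be the coefficients of $V(1-V)r$ in degree $K$, so that $F=\sum_ka_kY_{k,K-k}$. We may take $f=(a_k+a_{K-k})/\binom Kk$ on partitions into two groups of sizes $k$ and $K-k$, and $f=0$ otherwise. Thus $|f|\le2N$, and

$$cK^{-3}\le\langle F\rangle-\langle F\rangle_\mu\le4N\,d_K .$$

This proves the lower bound. ∎

## 7. Conclusion

For the weights of single configurations, the failure of Parisi's formulas found in [1, 2] does not depend on independence. Integer energies alone exclude every nontrivial ansatz with block sizes in $[0,1]$ and nonnegative weights. The failure at a small number of replicas, however, is not universal. For small $\beta$, an exponentially small reweighting of the discrete REM removes it for more than $2\pi/\beta$ replicas.

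We have not determined the constant in Theorem 3(b), nor shown that the limit exists. Our bounds also do not decide whether a particular model condenses on a few configurations. If it does, and its energies are integers, its limiting overlaps obey the inequalities (5).

## Appendix A: Derivation of Lemmas 1–3

Let $p$ be real, of degree at most $K$ with $K\ge1$. Write $|p|_\infty$ for its maximum modulus on $[0,1]$, and $M=\sup_{\mathbb R}|\tilde p|$. Markov's inequality $|p'|_\infty\le2K^2|p|_\infty$ shows that $|p|\ge|p|_\infty/2$ on an interval of length $1/(4K^2)$. Integrating over this interval, or evaluating at its midpoint, gives

$$|p|_\infty\le8K^2\|p\|,\qquad\|p\|\le C|p|_\infty\le CK^2M.\tag{11}$$

For $z=s+iy$, define

$$b(z)=\frac{e^{z/2}-i}{e^{z/2}+i},\qquad g(z)=\mathrm{artanh}\,\frac{\sin(|y|/2)}{\cosh(s/2)},\qquad\gamma(y)=g(iy).$$

Then $g(z)\le\gamma(y)$. For $0<y<\pi$ we have $\gamma(y)>y/2$, and $\gamma(y)=y/2+y^3/48+O(y^5)$ as $y\to0^+$.

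In the strip $0\le y\le2\pi$, the function $b$ is analytic and vanishes at $i\pi$. Its modulus is $e^{-g}$, which equals 1 on both boundary lines. The only pole of $V(z)$ in this strip is a simple pole at $i\pi$. Apply the maximum principle to the bounded analytic functions $p(V)b^K$ and $\tilde p\,b^{K+1}$, and use conjugation for $y<0$. For $|y|<\pi$ this gives

$$|p(V(z))|\le|p|_\infty\,e^{Kg(z)},\qquad|\tilde p(z)|\le M\,e^{(K+1)g(z)}.\tag{12}$$

### A.1 Proof of Lemma 1

Put $q=(p-p(0))/V$. By Markov's inequality and (11), $|q|_\infty\le16K^4\|p\|$. The $m$-th term of $\mathcal A[p]$ is $|\int q(V)Ve^{-\mu_ms}ds|$.

Fix a small $y>0$ with $2(1-\delta)\gamma(y)\le(1-\delta/2)y$. Move the contour to $\mathrm{Im}\,z=-y\,\mathrm{sgn}\,m$. By (12), the term is at most

$$C|q|_\infty\,e^{K\gamma(y)-|m|\omega y}\le CK^4\|p\|\,e^{-(|m|-1+\delta/2)\omega y}.$$

Summing over $m\ne0$ proves the lemma. ∎

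### A.2 Proof of Lemma 2

We use the weighted Markov and Bernstein inequalities [15, section 7]. For $J(V)=V^a(1-V)^{a'}$ with $a,a'>-1$, and $\deg p\le K$, they state that

$$\int_0^1|p'|J\le CK^2\int_0^1|p|J,\qquad\int_0^1\sqrt{V(1-V)}\,|p'|J\le CK\int_0^1|p|J,$$

where $C$ depends only on $a,a'$. Using the first once and the second twice gives

$$\|p'\|+\|V(1-V)p''\|\le CK^2\|p\|.\tag{13}$$

Let $P(s)=p(V(s))$ and $G=(|P|-|p(0)|)e^{-\mu s}$. The distribution $G''$ is a finite measure of total mass zero. It consists of nonnegative atoms at the zeros of $P$, and a density bounded in modulus by

$$e^{-\mu s}\big(|P''|+2|P'|+|P-p(0)|\big).$$

Its total variation is thus at most twice the integral of this expression. Now

$$P'=V(1-V)p',\qquad P''=V(1-V)\big[V(1-V)p''+(1-2V)p'\big],$$

and $\int e^{-\mu s}|P-p(0)|\le\mu^{-1}\int e^{-\mu s}|P'|$. By (13), the total variation of $G''$ is at most $CK^2\|p\|$.

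The $m$-th term of $\mathcal A[|p|]$ is therefore at most $CK^2\|p\|/(m\omega)^2$. Summing over $m$ with $K\le2\omega$ proves the lemma. ∎

### A.3 Proof of Lemma 3

Let $s_n=a+n\beta$ be the translated lattice, and assume $p\ne0$.

*Case (i).* Choose $n$ so that $|\tilde p|$ attains its maximum within $\beta/2$ of $s_n$. By (12), the function $\zeta\mapsto\tilde p(s_n+\beta\zeta)/M$ is analytic and bounded by an absolute constant on the unit disc. Its maximum modulus on $[-\frac12,\frac12]$ is 1.

By Montel's theorem such functions form a compact family, and none vanishes identically on $[-\varepsilon/2,\varepsilon/2]$. Their $L^1$ norms on that interval are therefore bounded below. Hence $\|p\|_{\theta'}\ge c\beta M$, and (11) gives $\|p\|\le C\omega^3\|p\|_{\theta'}$.

*Case (ii).* Fix a small $y\in(0,\eta)$ and put

$$\varphi(z)=\frac y4\Big(\frac1{\cosh(z/2)}-1\Big).$$

On the real axis, $-y/4\le\varphi\le0$. For $z=s\pm iy$, write $v=1/\cosh(s/2)\in(0,1]$. Then

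$$\frac y2+\mathrm{Re}\,\varphi(z)-g(z)=\frac y4\Big(1+\frac{v\cos(y/2)}{1-v^2\sin^2(y/2)}\Big)-\mathrm{artanh}\big(v\sin(y/2)\big).$$

The derivative in $v$ is $-y/4+O(y^3)$, and the value at $v=1$ is $y^3/96+O(y^5)$. So the expression is at least some $c_y>0$. For $\delta_0$ small and $K\le(1+\delta_0)\omega$, it follows that, for large $\omega$,

$$(K+1)g(z)-\omega\,\mathrm{Re}\,\varphi(z)-\omega y/2\le-c_y\omega/2\qquad\text{when }\mathrm{Im}\,z=\pm y.\tag{14}$$

Let $S(z)=\sin(\omega(z-a)/2)$. For real $s$ off the lattice, integrate

$$\tilde p(z)\,e^{\omega(\varphi(s)-\varphi(z))}\,\frac{S(s)}{S(z)}\,\frac{e^{-(z-s)^2}}{z-s}$$

around the strip $|\mathrm{Im}\,z|\le y$. The residue at $s$ is $\tilde p(s)$. Since $|S(s)|\le\frac\omega2|s-s_n|$, the residue at $s_n$ has modulus at most $e^{\omega y/4}|\tilde p(s_n)|$. On the boundary lines, $|S(z)|\ge\sinh(\omega y/2)$. By (12) and (14),

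$$|\tilde p(s)|\le e^{\omega y/4}\sum_n|\tilde p(s_n)|+CMe^{-c_y\omega/2}.$$

Taking the supremum over $s$ gives $M\le2\beta^{-1}e^{\omega y/4}\|p\|_{\theta'}$ for small $\beta$. Together with (11), this proves the lemma. ∎

## Appendix B: The upper bound in Theorem 3(b)

Suppose an integer system has $D_K=0$. Let $\Lambda$ be the probability measure on $\beta\mathbb Z$ proportional to $\langle\sum_{i\ne j}w_iw_j\,\sigma^{K-2}\delta_s\rangle$. Let $\lambda(s)$ be the probability density proportional to $\cosh(s/2)^{2\mu-2}$. By (3), $\Lambda$ and $\lambda\,ds$ give the same integral to every polynomial in $V$ of degree at most $K-2$. Set

$$H(z)=\int\frac{\Lambda(ds)-\lambda(s)\,ds}{e^{z-s}-1},\qquad0<|\mathrm{Im}\,z|<\pi .$$

Since $(b+b^{-1})/2=\tanh(z/2)$, the generating function of the Chebyshev polynomials $T_j$ gives, for $0<\mathrm{Im}\,z<\pi$,

$$\frac1{e^{z-s}-1}=V(z)-1+\frac1{2i\cosh(z/2)}\Big(1+2\sum_{j\ge1}b(z)^j\,T_j\big(\tanh\tfrac s2\big)\Big).$$

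The terms with $j\le K-2$ do not contribute to $H$. Using conjugation for the lower half plane, we obtain

$$|H(z)|\le\frac{C}{|\mathrm{Im}\,z|}\,e^{-Kg(z)}\qquad(|z|\le1).\tag{15}$$

Let $\pm$ denote the sign of $\mathrm{Im}\,z$. The density $\lambda$ is analytic in $|\mathrm{Im}\,z|<\pi$. By the Plemelj formula, $H\mp i\pi\lambda$ extends across the real axis with at most simple poles, all on $\beta\mathbb Z$. Hence

$$\Psi(z)=(H\mp i\pi\lambda)\sin\frac{\omega z}2-\pi\lambda\cos\frac{\omega z}2=H(z)\sin\frac{\omega z}2-\pi\lambda(z)\,e^{\pm i\omega z/2}$$

is analytic in the whole strip. We bound it above and below.

Assume $K\ge7\omega/4$. Fix $0<R\le1$ such that $g(z)\ge\frac37|\mathrm{Im}\,z|$ for $|z|\le R$. By (15), on the circle $|z|=R$,

$$|\Psi(z)|\le\frac{C}{|\mathrm{Im}\,z|}\,e^{-\omega|\mathrm{Im}\,z|/4}.$$

The function $\log|\Psi|$ is subharmonic. For $|z|\le R/2$ the Poisson kernel of the disc lies between $1/3$ and $3$. Therefore

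$$|\Psi(z)|\le Ce^{-\omega y_0}\qquad(|z|\le R/2),\qquad y_0=\frac R{6\pi}.\tag{16}$$

Since $\gamma(y_0)>y_0/2$, we can fix $0<\delta<1/4$ with $(2-\delta)\gamma(y_0)>y_0$. If $K\ge(2-\delta)\omega$, then (15) gives, for large $\omega$,

$$|\Psi(iy_0)|\ge e^{-\omega y_0/2}\Big(\pi\lambda(iy_0)-Ce^{\omega y_0-K\gamma(y_0)}\Big)\ge c\,e^{-\omega y_0/2}.$$

This contradicts (16). Hence $\limsup\beta K^*\le2\pi(2-\delta)<4\pi$. ∎
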